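# Capacitated Clustering with Disjoint Convex Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every $L$-capacitated $k$-clustering in $\mathbb{R}^d$ can be replaced by one whose clusters have pairwise disjoint convex hulls. The centers and the capacity stay the same, and the cluster size grows by a factor $C_d=2^{O(d)}$ that is independent of $n$, $k$, $L$ and the norm. The new clustering can be found in expected polynomial time. This yields a constant-factor approximation algorithm for the capacitated $k$-center problem with disjoint convex clusters, for every capacity and in every fixed dimension. To our knowledge, such a bound was available only for $L=2$ in the plane, where the problem is bottleneck non-crossing matching. We also derive a version for measures.

## 1 Introduction

Applications of clustering such as districting and load balancing [3, 6] ask for three things at once. Each cluster should be small in extent, no cluster should be overloaded, and the clusters should occupy disjoint convex territories. The first two requirements define the capacitated $k$-center problem, and they conflict with the third. Agarwal and Procopiuc [2] met this conflict when covering the points of a strip of height $l$ by unit squares. Without capacities, a vertical line meets $O(l)$ squares of an optimal cover. With capacity $L$, it may have to meet $\Omega(Ll)$ of them [2, Lemmas 2.4 and A.1]. Capacities thus force optimal clusters to pile up. We ask how much the clusters must grow in order to remove the overlap altogether.

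**Problem statement and model.** Let $S$ be a set of $n$ distinct points in $\mathbb{R}^d$, $d\ge2$, with distances measured in some norm, and let $k,L\le n$. An *$L$-capacitated $k$-clustering* of $S$ is a partition of $S$ into $k$ possibly empty *clusters* of at most $L$ points each, together with a *center* in $\mathbb{R}^d$ for each cluster. Its *size* is the largest distance from a point to the center of its cluster. We call the clustering *separated* if the convex hulls of its clusters are pairwise disjoint. The centers are not counted as members of the clusters.

Let $\sigma^*$ be the smallest size of an $L$-capacitated $k$-clustering of $S$, and $\sigma^*_{\rm sep}$ the smallest size of a separated one. Our question is: *Is $\sigma^*_{\rm sep}/\sigma^*$ bounded by a function of the dimension alone?* No extra cluster and no excess load is allowed. In particular, if $n=kL$, every cluster must receive exactly $L$ points.

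Running times refer to fixed $d$ and to a real RAM that can draw uniform random numbers from $[0,1]$. Constants hidden in all other bounds are absolute.

**Previous results.** Without capacities, separation is free in the Euclidean metric, because each point can be sent to its nearest center. In the plane, Capoyleas et al. [5] proved that it is free for every monotone function of the radii or of the diameters; see [10] for other planar norms. With prescribed loads, Aurenhammer et al. [4] showed that an assignment minimizing the sum of squared distances is induced by a power diagram. This is the usual way of obtaining balanced convex clusters, but it can lose a factor $\Omega(\sqrt k)$ in size, even with optimally placed centers (Lemma A.1). Aronov et al. [3] gave constant-factor approximations with convex pieces for a different problem, in which a planar region is divided into parts of equal area and the average distance is minimized. Graph-theoretic connectivity and convexity constraints on clusters are studied in [7, 13].

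The closest work is that of Abu-Affash et al. [1] on bottleneck non-crossing matching, which is the Euclidean case $d=2$, $L=2$, $n=2k$. They proved $\sigma^*_{\rm sep}/\sigma^*\le2\sqrt{10}$, noted an improvement to $(1+\sqrt2)\sqrt5$, and gave an example with ratio $\sqrt{85}/8$. They also showed that $\sigma^*_{\rm sep}$ admits no PTAS unless P = NP. Their construction lays down a grid and reroutes the few segments that join different cells, so it depends on the clusters being segments. We know of no constant bound for larger capacities.

**Our results.** We prove that $\sigma^*_{\rm sep}/\sigma^*\le 2^{O(d)}$ for all $n$, $k$ and $L$, under every norm, and that the centers need not be moved (Theorem 4.1).

The proof starts from a power diagram whose cells are much larger than the clusters, and shifts its walls until every cell holds a multiple of $L$ points. The difficulty is that the shifts of walls that meet are not independent, and they can accumulate over long distances. We use the following observation. If a given cluster lies just behind a wall, the wall never has to pass it, since handing those $L$ points back changes no load modulo $L$. Other walls may be pushed arbitrarily hard, but we can stop them at a fixed distance, provided that no input point lies near a place where they meet another wall. Section 2 turns this into an algorithm.

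In Section 3 we construct a diagram in which every wall is of one of these two kinds. The construction rests on a visibility estimate: in any planar point set, a random ray is unlikely to start near a point and then miss all the later ones.

Section 4 contains the main theorem, the approximation algorithm, and the version for measures. We make no attempt to optimize the constant. It is very large even for $d=2$, and for planar matchings the bound in [1] is much better.

## 2 The Reassignment Algorithm

In Sections 2 and 3 the norm is Euclidean, and $S$ is given together with a partition into *input clusters* $Q_1,\dots,Q_k$, each having exactly $L$ points and diameter at most $1$. Our goal is to partition $S$ into sets of bounded diameter, with disjoint convex hulls, whose cardinalities are multiples of $L$. Such sets are easily sliced into clusters. Counting the points of a cell modulo $L$, and slicing it afterwards, are ideas that appear in [2, Lemmas 4.3 and 4.4], and for $L=2$ in [1].

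### 2.1 Sites and Braces

Put $\lambda=10d$, and let $R\ge16\lambda$ be an integer, to be fixed in Section 3. For $x\in S$ let
$$N(x)=\{\,i\in\mathbb{Z}^d : \|x/R-i\|\le2\sqrt d\,\}.$$
The elements of $Z=\bigcup_{x\in S}N(x)$ are called *sites*. A *diagram* is a choice, for every site $i$, of a vector $a_i\in\mathbb{R}^d$ with $\|a_i\|\le1/2$ and a number $b_i\in[0,R]$. It defines the functions
$$g_i(x)=\frac{\|x-Ri\|^2}{R}+\langle a_i,x-Ri\rangle+b_i .$$
The *slack* of site $i$ at $x\in S$ is $s_i(x)=g_i(x)-\min_{j\in Z}g_j(x)$.

**Lemma 2.1** *Every diagram has the following properties.*

*(i) If $x\in S$ and $s_i(x)\le R$, then $i\in N(x)$.*

*(ii) For $i\ne j$, the function $g_i-g_j$ is affine and its gradient has norm at least $1$. The norm is at most $\lambda$ if $\|i-j\|\le4\sqrt d+1/2$.*

*(iii) If $x,y$ lie in the same input cluster and $s_i(x)\le R$, then $s_i(y)\le s_i(x)+\lambda$.*

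**Proof:** (i) For any $x\in\mathbb{R}^d$, writing $r=\|x/R-i\|$, we have
$$r^2-r/2\;\le\; g_i(x)/R\;\le\; r^2+r/2+1. \tag{1}$$
For $x\in S$ some site has $r\le\sqrt d/2$, so $\min_jg_j(x)\le3dR/2$. A site with $r>2\sqrt d$ has $g_i(x)>3dR$, and hence slack greater than $R$.

(ii) The gradient is $2(j-i)+a_i-a_j$. Its norm differs from $2\|i-j\|$ by at most $1$, and $8\sqrt d+2\le\lambda$.

(iii) Let $s_h(y)=0$. By (i), $\|i-h\|\le4\sqrt d+1/R$. By (ii),
$$s_i(y)=g_i(y)-g_h(y)\le g_i(x)-g_h(x)+\lambda\le s_i(x)+\lambda. \qquad\square$$

**Definition 2.2** (i) A site $i$ is *admissible* for $x\in S$ if $s_i(x)\le8\lambda$.

(ii) A point $x\in S$ is a *brace* for an ordered pair $(i,j)$ of distinct sites if
$$s_j(x)=0,\qquad 2\lambda\le s_i(x)\le3\lambda,\qquad s_h(x)>16\lambda\ \text{ for all } h\ne i,j.$$
The unordered pair $\{i,j\}$ is *braced* if both $(i,j)$ and $(j,i)$ have a brace.

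(iii) A diagram is *good* if it satisfies two conditions:

- (G1) For all $i\neq j$, the function $g_i-g_j$ is injective on $S$.
- (G2) Whenever three distinct sites have slack at most $16\lambda$ at the same point of $S$, every two of them form a braced pair.

Thus a brace for $(i,j)$ lies in the cell of $j$, close to the wall with $i$ and away from all other walls. The next lemma says that its whole input cluster does too.

**Lemma 2.3** *Let $x$ be a brace for $(i,j)$, and let $y$ lie in the input cluster of $x$. Then $s_j(y)=0$, $\lambda\le s_i(y)\le4\lambda$, and the sites admissible for $y$ are exactly $i$ and $j$.*

**Proof:** If some $h\ne i,j$ were admissible for $y$, Lemma 2.1(iii) would give $s_h(x)\le9\lambda$, which is false. In particular, one of $i,j$ has slack $0$ at $y$. Since $i,j\in N(x)$, Lemma 2.1(ii) gives $\lambda\le g_i(y)-g_j(y)\le4\lambda$. The claims follow. $\square$

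### 2.2 Computing the Clusters

An assignment $\chi:S\to Z$ is *legal* if every point is sent to a site admissible for it, and every load $|\chi^{-1}(i)|$ is a multiple of $L$. Its *cost* is $\sum_{x\in S}s_{\chi(x)}(x)$. Given a good diagram, we proceed as follows.

**Reassignment Algorithm.**

1. In each input cluster choose a point $x$, and assign the whole cluster to a site of slack $0$ at $x$.
2. Replace $\chi$ by a cheapest legal assignment with the same loads. This is a minimum-cost flow problem.
3. If some pair $(i,j)$ has a brace whose entire input cluster is assigned to $i$, reassign that cluster to $j$ and return to Step 2.
4. Sort each set $T_i=\chi^{-1}(i)$ lexicographically, and cut it into consecutive groups of $L$ points. Return these groups.

By Lemma 2.1(iii), the initial assignment is legal and costs at most $\lambda kL$. By Lemma 2.3, a move in Step 3 preserves legality and lowers the cost by at least $\lambda L$. Costs are nonnegative, so Step 2 is executed at most $k+1$ times.

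From now on $\chi$ is the final assignment. Part (i) of the next lemma is the duality underlying [4], restricted to admissible sites.

**Lemma 2.4** *There are real weights $w_i$, $i\in Z$, such that*

*(i) if $x\in T_i$ and $j$ is admissible for $x$, then $s_i(x)-s_j(x)\le w_i-w_j$;*

*(ii) if $\{i,j\}$ is braced, then $|w_i-w_j|\le4\lambda$.*

**Proof:** Form a directed multigraph on $Z$. For every $x\in T_i$ and every $j\ne i$ admissible for $x$, add an arc from $i$ to $j$ of length $s_j(x)-s_i(x)$. The arcs of a simple cycle come from distinct points, and moving these points along the cycle preserves all loads. By Step 2, no cycle has negative length. Add a source joined to every site by an arc of length $0$, and let $w_i$ be the distance from the source to $i$. Every arc satisfies $w_j\le w_i+s_j(x)-s_i(x)$, which is (i).

Now suppose that $(i,j)$ has a brace. Since Step 3 does not apply, some point $y$ of its input cluster is not assigned to $i$. By Lemma 2.3, $y\in T_j$ and $i$ is admissible for $y$. Then (i) gives $w_i-w_j\le s_i(y)-s_j(y)\le4\lambda$. Exchanging $i$ and $j$ completes the proof. $\square$

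The weights of an unbraced pair can be far apart, so $\chi$ need not be induced by a power diagram. Nevertheless, its parts can be separated two at a time.

**Lemma 2.5** *The sets $T_i$ have pairwise disjoint convex hulls.*

**Proof:** Fix $i\ne j$ and let $f=g_i-g_j$, which equals $s_i-s_j$ on $S$. We show that $f(x)\le f(y)$ for all $x\in T_i$ and $y\in T_j$. By (G1) the inequality is then strict, and since $f$ is affine, the lemma follows.

*Case 1: $\{i,j\}$ is braced.* We claim that $f(x)\le w_i-w_j$. If $j$ is admissible for $x$, this is Lemma 2.4(i). Otherwise $s_j(x)>8\lambda$, and by Lemma 2.4(ii) it suffices to show $f(x)\le-4\lambda$. This is clear if $s_i(x)=0$. It is also clear if $s_j(x)>16\lambda$, because $s_i(x)\le8\lambda$.

In the remaining case, a site $h$ with $s_h(x)=0$ differs from both $i$ and $j$, and all three sites have slack at most $16\lambda$ at $x$. By (G2), $\{i,h\}$ is braced. Lemma 2.4 gives $s_i(x)\le w_i-w_h\le4\lambda$, so $f(x)<4\lambda-8\lambda$. This proves the claim. By symmetry, $f(y)\ge w_i-w_j$.

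*Case 2: $\{i,j\}$ is not braced.* Since $\chi$ is legal, $f(x)\le8\lambda$ and $f(y)\ge-8\lambda$.

Suppose that $j$ is not admissible for $x$. If $s_j(x)>16\lambda$, then $f(x)<-8\lambda$. If $s_j(x)\le16\lambda$, then by (G2) no third site has slack $0$ at $x$. Hence $s_i(x)=0$, and again $f(x)<-8\lambda$. In both cases $f(x)<f(y)$. The argument is symmetric if $i$ is not admissible for $y$.

Finally, if $j$ is admissible for $x$ and $i$ is admissible for $y$, Lemma 2.4(i) gives $f(x)\le w_i-w_j\le f(y)$. $\square$

The points of $\mathbb{R}^d$ that are lexicographically at most a given point form a convex set with a convex complement. Therefore the groups cut from a single $T_i$ also have disjoint convex hulls. By Lemma 2.1(i), $T_i$ lies within distance $2\sqrt d\,R$ of $Ri$. We have proved the following.

**Theorem 2.6** *Given a good diagram, at most $k+1$ minimum-cost flow computations suffice to partition $S$ into $k$ sets of exactly $L$ points, each of diameter at most $4\sqrt d\,R$, with pairwise disjoint convex hulls.*

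## 3 The Construction of a Good Diagram

Choose every $a_i$ uniformly from the ball of radius $1/2$ and every $b_i$ uniformly from $[0,R]$, all independently. We show that (G2) is unlikely to fail at any given site, no matter how many points of $S$ lie nearby. We then apply the local lemma, in the way it is used for random partitions of doubling spaces in [8].

### 3.1 A Visibility Lemma in $\mathbb{R}^2$

Let $M\ge D\ge2$ and $c$ be integers with $0\le c<D$, and let $P\subset\mathbb{Z}^2$ be finite. The *height* of a point $(t,u)$ above the line with parameters $(\alpha,\beta)$ is $u-\alpha t-\beta$. The line is *near* the point if this height lies in $[-D,D)$. It *hits* the point if the height lies in $[c,c+1)$.

**Definition 3.1** A triple $(\alpha,\beta,\tau)\in[-1,1]\times[-M,M]\times[0,M]$ *escapes* from $P$ if the line $(\alpha,\beta)$ is near some $(t,u)\in P$ with $|t-\tau|\le D$, but hits no $(t,u)\in P$ with $t>\tau+D$.

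The box of all triples has volume $4M^2$. The next lemma, proved in the appendix, says that only a small part of it escapes.

**Lemma 3.2** *For every $P$, the escaping triples have volume $O(D^3M^{7/4})$.*

### 3.2 The Construction in $\mathbb{R}^d$

Let $V$ be the number of points of $\mathbb{Z}^d$ within distance $8\sqrt d$ of the origin. The unit cubes centered at these points lie in a ball of radius $9\sqrt d$, so $V=2^{O(d)}$.

For a site $i$, let $B_i$ be the following event: there are a point $x\in S$ and sites $j,h$, with $i,j,h$ distinct, such that all three have slack at most $16\lambda$ at $x$, and $(i,j)$ has no brace. If no $B_i$ occurs, then (G2) holds.

**Lemma 3.3** $\Pr[B_i]=O(d^7V^2R^{-1/4})$.

**Proof:** For distinct $j,h\neq i$, let $X_{jh}$ be the set of points $x\in S$ at which $g_h(x)\le g_{h'}(x)$ for all sites $h'\ne i,j$. This set does not depend on the parameters of $i$ and $j$. Let $E_{jh}$ be the event that both of the following hold:

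- (a) Some $x\in X_{jh}$ has $|g_i(x)-g_j(x)|\le16\lambda$ and $|g_h(x)-g_j(x)|\le16\lambda$.
- (b) No $y\in X_{jh}$ has $2\lambda\le g_i(y)-g_j(y)\le3\lambda$ and $g_h(y)-g_j(y)>16\lambda$.

Suppose that $B_i$ occurs, with witnesses $x,j,h$. We may take $h$ to have the least slack at $x$ among the sites other than $i,j$. Then (a) holds. So does (b), because a point $y$ violating it would be a brace for $(i,j)$. By Lemma 2.1(i), the sites $i,j,h$ are pairwise within distance $4\sqrt d$. There are at most $V^2$ such pairs $(j,h)$, so it suffices to prove $\Pr[E_{jh}]=O(d^7R^{-1/4})$ for each of them.

Condition on all parameters except $a_i,b_i,b_j$. This fixes the set $X_{jh}$, the function $\bar g_j=g_j-b_j$, and the affine function $t=g_h-\bar g_j$. The gradient $\nu$ of $t$ satisfies $1\le\|\nu\|\le\lambda$. Write $a_i=a^\perp-\alpha\nu$ with $a^\perp$ orthogonal to $\nu$, so that $|\alpha|\le1/2$. Define
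$$u(x)=\frac{\|x-Ri\|^2}{R}+\langle a^\perp,x-Ri\rangle-\bar g_j(x),\qquad \beta=b_j-b_i-\alpha\,t(Ri),\qquad\tau=b_j .$$
Since $\langle\nu,x-Ri\rangle=t(x)-t(Ri)$, we obtain
$$g_i(x)-g_j(x)=u(x)-\alpha\,t(x)-\beta,\qquad g_h(x)-g_j(x)=t(x)-\tau. \tag{2}$$
By (1), both $g_h(Ri)$ and $\bar g_j(Ri)$ lie in $[-R,19dR]$. Hence $|t(Ri)|\le2\lambda R$ and $|\beta|\le R+\lambda R$.

Now fix $a^\perp$ as well, and set
$$P=\{(\lfloor t(x)\rfloor,\lfloor u(x)\rfloor):x\in X_{jh}\},\qquad M=2\lambda R,\qquad D=17\lambda,\qquad c=2\lambda+2 .$$
The set $P$ does not depend on $\alpha$, $b_i$ or $b_j$. Rounding lowers an abscissa by less than $1$ and changes a height by less than $2$. By (2), condition (a) therefore gives a point of $P$ that is near the line $(\alpha,\beta)$ and has abscissa within $D$ of $\tau$. If the line hit a point of $P$ with abscissa greater than $\tau+D$, a corresponding $y\in X_{jh}$ would satisfy
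$$2\lambda<g_i(y)-g_j(y)<2\lambda+5\le3\lambda,\qquad g_h(y)-g_j(y)>17\lambda,$$
contrary to (b). So $E_{jh}$ implies that $(\alpha,\beta,\tau)$ escapes from $P$.

It remains to compare measures. The map $(\alpha,b_i,b_j)\mapsto(\alpha,\beta,\tau)$ preserves volume, and $da_i=\|\nu\|\,d\alpha\,da^\perp$. Let $\omega_m$ be the volume of the $m$-dimensional ball of radius $1/2$. An inscribed double cone shows that $\omega_d\ge\omega_{d-1}/d$. Integrating the bound of Lemma 3.2 over $a^\perp$ gives
$$\Pr[E_{jh}]\le\frac{\|\nu\|\,\omega_{d-1}}{\omega_dR^2}\cdot O(D^3M^{7/4})=O\!\left(d\,\lambda^{23/4}R^{-1/4}\right)=O(d^7R^{-1/4}).\qquad\square$$

We use the following form of the theorem of Moser and Tardos [11]. Suppose that $m$ events are determined by finitely many independent random variables. Suppose also that each event has probability at most $1/(eV)$ and shares a variable with at most $V-1$ others, where $V\ge2$. Sample all the variables and, as long as some event occurs, resample the variables of one such event. Then the expected number of resamplings is at most $m/(V-1)$.

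The points that can witness $B_i$, or be a brace for a pair $(i,j)$, have $s_i(x)\le16\lambda\le R$, and hence $i\in N(x)$. At such a point, every site outside $N(x)$ has slack greater than $R$ in every diagram. Thus $B_i$ is determined by the parameters of the sites within distance $4\sqrt d$ of $i$. It shares a variable with at most $V-1$ other events.

By Lemma 3.3, we can fix $R=O((d^7V^3)^4)=2^{O(d)}$ so that $\Pr[B_i]\le1/(eV)$. There are $|Z|\le V|S|$ events, and each can be tested in polynomial time. Finally, for sites $i\ne j$ and points $x\ne y$, the equation $\langle2(j-i)+a_i-a_j,\,x-y\rangle=0$ has probability zero for each of the countably many pairs of samples that may be drawn. So the resulting diagram almost surely satisfies (G1) as well.

**Theorem 3.4** *There is an integer $R=2^{O(d)}$, depending only on $d$, for which every set $S$ has a good diagram. One can be computed in expected polynomial time.*

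## 4 The Separated $k$-Center Problem

We now return to an arbitrary $L$-capacitated $k$-clustering, of size $\sigma$. If $\sigma=0$, it is already separated. Otherwise assume first that the norm is Euclidean, and scale so that $\sigma=1/2$. Fill every cluster up to exactly $L$ points, using distinct dummy points within distance $1/2$ of its center. Theorems 3.4 and 2.6 give $k$ new clusters of $L$ points each, with disjoint convex hulls and diameter at most $4\sqrt d\,R$.

To give them centers, form a bipartite multigraph on the old and the new clusters, in which each point is an edge joining the two clusters that contain it. The multigraph is $L$-regular, so by Hall's theorem it has a perfect matching. Each new cluster takes the center of its partner. As the two share a point, the size is at most $4\sqrt d\,R+1/2=(8\sqrt d\,R+1)\sigma$. We then delete the dummy points.

For an arbitrary norm $\rho$, John's theorem provides a Euclidean norm with $\|x\|\le\rho(x)\le\sqrt d\,\|x\|$. For an $L_p$ metric, a multiple of the standard Euclidean norm will do. Working in this Euclidean norm loses a further factor $\sqrt d$. With $C_d=\sqrt d\,(8\sqrt d\,R+1)$, we arrive at our main result.

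**Theorem 4.1** *For every $d\ge2$ there is a constant $C_d=2^{O(d)}$ with the following property. Under any norm on $\mathbb{R}^d$, if $S$ has an $L$-capacitated $k$-clustering of size $\sigma$, then it has a separated $L$-capacitated $k$-clustering with the same centers and of size at most $C_d\sigma$. In particular, $\sigma^*_{\rm sep}\le C_d\sigma^*$. Under any $L_p$ metric, the second clustering can be computed from the first in expected polynomial time.*

Khuller and Sussmann [9] gave a polynomial-time $6$-approximation algorithm for the $L$-capacitated $k$-center problem in any metric, with centers chosen among the input points. Moving each center to a point of its own cluster at most doubles the size, so their algorithm returns a clustering of size at most $12\sigma^*$. We apply Theorem 4.1 to it.

**Theorem 4.2** *For fixed $d$, any $L_p$ metric, and any $k,L$ with $kL\ge n$, a separated $L$-capacitated $k$-clustering of size at most $12C_d\sigma^*\le12C_d\sigma^*_{\rm sep}$ can be computed in expected polynomial time.*

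Because $C_d$ does not depend on $L$, we can let $L$ tend to infinity. In the language of optimal transport, the next theorem says that a density can be sent to $k$ equal point masses by a map with convex cells, with maximum displacement at most $C_d$ times the $\infty$-Wasserstein distance.

**Theorem 4.3** *Let $\mu=\mu_1+\dots+\mu_k$, where $\mu_m$ is an absolutely continuous probability measure on $\mathbb{R}^d$ supported within distance $\sigma$ of a point $c_m$. Then there are compact convex sets $K_1,\dots,K_k$ with pairwise disjoint interiors such that $\mu(K_m)=1$ and $K_m$ lies within distance $C_d\sigma$ of $c_m$.*

**Proof:** Draw an infinite sequence of independent samples from each $\mu_m$. Let $\mu^L$ give mass $1/L$ to each of the first $L$ samples of every sequence. Almost surely all samples are distinct and $\mu^L$ converges weakly to $\mu$. Theorem 4.1 gives disjoint polytopes $K_1^L,\dots,K_k^L$ such that $\mu^L(K_m^L)=1$ and $K_m^L$ lies within distance $C_d\sigma$ of $c_m$. Choose a separating hyperplane for each pair of them.

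By compactness, along a subsequence all these hyperplanes converge, and each $K_m^L$ converges in the Hausdorff metric to a compact convex set $K_m$. Every closed $\varepsilon$-neighborhood of $K_m$ eventually contains $K_m^L$, so its $\mu$-measure is at least $1$. Hence $\mu(K_m)\ge1$. Any two of the sets $K_m$ meet only within a hyperplane, which has measure zero. Since the total mass is $k$, every $\mu(K_m)$ equals $1$. $\square$

**Remark 4.4** (i) Theorem 4.1 keeps the centers. It therefore applies to the discrete problem, to prescribed facilities, and under any other restriction on the set of centers.

(ii) The theorem does not extend to two kinds of points with a separate capacity for each. If every cluster must consist of one red and one blue point, the ratio can be linear in $n$ [1].

(iii) We do not know whether $C_d$ has to grow with $d$, or whether the theorem holds when different centers have different capacities. Step 3 of the algorithm relies on all input clusters having the same cardinality.

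## A Appendix: Proofs of Lemmata

**Lemma 3.2** *For every $P$, the escaping triples have volume $O(D^3M^{7/4})$.*

**Proof:** We compare the number of points in a wide strip with the number in a narrow strip, by a second-moment computation. The use of nearly orthogonal differences of strips goes back to Roth [12].

A point that is near the line of a triple, and has abscissa within $D$ of $\tau$, lies in $[-M,2M]\times[-4M,4M]$. Deleting the points outside this box can only enlarge the set of escaping triples, so we assume that $P$ lies in the box. Let $W=\lceil M^{3/4}\rceil$. Divide $P$ from left to right into $O(M/W)$ *blocks* $P_1,P_2,\dots$, each occupying at most $W$ consecutive columns. Then $|P_r|=O(MW)$. Define
$$\varphi=\mathbf 1_{[-D,D)}-2D\cdot\mathbf 1_{[c,c+1)},\qquad F_r(\alpha,\beta)=\sum_{(t,u)\in P_r}\varphi(u-\alpha t-\beta).$$
If the line $(\alpha,\beta)$ hits no point of $P_r$, then $F_r(\alpha,\beta)$ is the number of points of $P_r$ near it.

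*A single line.* Fix $(\alpha,\beta)$. We claim that the values of $\tau$ for which $(\alpha,\beta,\tau)$ escapes have total length at most
$$W+2D+2D\sum_r|F_r(\alpha,\beta)|. \tag{3}$$
Each such $\tau$ is within $D$ of the abscissa of a point $p\in P$ near the line. The points $p$ in blocks that contain no hit account for at most the last term of (3). Suppose instead that the block of $p$ contains a hit, and let $t^*$ be the largest abscissa of a point hit by the line. The abscissa of $p$ is then at most $t^*+W$, so $\tau\le t^*+W+D$. Since the triple escapes, $\tau\ge t^*-D$. This proves the claim.

*The second moment.* Let $\psi(z)=\int\varphi(y)\varphi(y+z)\,dy$. We have $\int\varphi=0$, $\int|\varphi|\le4D$ and $\int\varphi^2\le4D^2$. Consequently $\psi$ vanishes outside $(-2D,2D)$, and
$$\int\psi=0,\qquad\int|\psi|\le16D^2,\qquad|\psi|\le4D^2 .$$
Expanding the square, and writing $(\xi,\eta)=p'-p$, we get
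$$\int_{-1}^1\!\int_{\mathbb{R}}F_r^2\,d\beta\,d\alpha=\sum_{p,p'\in P_r}\int_{-1}^1\psi(\eta-\alpha\xi)\,d\alpha .$$
Fix $p$. For $\xi=0$, at most $4D$ integers $\eta$ give a nonzero term, and each term has absolute value at most $8D^2$. For $\xi\ne0$, the term equals
$$\frac1{|\xi|}\int_{\eta-|\xi|}^{\eta+|\xi|}\psi(z)\,dz .$$
It vanishes if the interval of integration contains $(-2D,2D)$ or is disjoint from it. So it is nonzero only if an endpoint lies in $(-2D,2D)$, which happens for at most $8D$ integers $\eta$. Each such term has absolute value at most $16D^2/|\xi|$. Summing over $|\xi|<W$, the point $p$ contributes $O(D^3\log W)$. Hence
$$\int_{-1}^1\!\int_{\mathbb{R}}F_r^2\,d\beta\,d\alpha=O(D^3MW\log W).$$

*All lines.* The rectangle $[-1,1]\times[-M,M]$ has area $4M$. By the Cauchy–Schwarz inequality, the integral of $|F_r|$ over it is $O(D^{3/2}M\sqrt{W\log W})$. Integrating (3) over the rectangle, we bound the volume of the escaping triples by
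$$O\!\left(M(W+D)+D^{5/2}M^2\sqrt{\frac{\log W}{W}}\right)=O(D^3M^{7/4}).\qquad\square$$

**Lemma A.1** *For infinitely many $k$ there is a set of $2k$ points in the Euclidean plane with $\sigma^*\le1$ for $L=2$, such that every $2$-capacitated $k$-clustering minimizing the sum of squared distances to the centers has size $\Omega(\sqrt k)$.*

**Proof:** Such a clustering is a perfect matching that minimizes the sum of the squared edge lengths. Let $m\ge2$, and divide the polygonal path through $(0,0)$, $(m^2,0)$, $(m^2,m)$, $(0,m)$ into $k=2m^2+m$ unit segments. Take both endpoints of every segment, so that each inner position carries two points. The segments themselves form a clustering of size $1/2$.

Matching coincident points to each other, and $(0,0)$ to $(0,m)$, costs $m^2$. Now consider a perfect matching whose edges are all shorter than $m$, and view it as a multigraph on the positions. Only $(0,0)$ and $(0,m)$ have odd degree, so a path joins them. No edge joins the bottom row to the top row. The path therefore visits a position with abscissa $m^2$, and its length is at least $2m^2$. All its edges have length at least $1$, so the matching costs at least $2m^2$.

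Hence every optimal matching has an edge of length at least $m$. After a sufficiently small perturbation that makes the points distinct, we still have $\sigma^*\le1$, and every optimal matching has size at least $m/3$. $\square$
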